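\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When fluctuating resource availability makes coexistence globally stable in noise-corrected replicator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise in the availability of a shared resource can make coexistence of cooperators and defectors locally stable. This does not exclude persistent oscillations or depletion from other initial states. For the noise-corrected replicator equation with environmental feedback, we prove that three explicit conditions are necessary for global stability of coexistence. They are also sufficient for arbitrary payoff matrices when the restoration rate satisfies $\theta+1/\theta\le 7+2\sqrt6$, and this constant is sharp. For games whose noiseless dynamics are neutral cycles or an oscillatory tragedy of the commons, they are sufficient for every $\theta$ and give the exact interval of globally stabilizing noise intensities. More generally, we determine exactly the payoff sensitivities and restoration rates for which sufficiency can fail. For each of them we construct payoffs with at least two limit cycles around a stable equilibrium.
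\end{abstract}

\maketitle

\section{Introduction}

The tragedy of the commons \cite{hardin} can recur when strategies and resources influence each other. Weitz \emph{et al.} \cite{weitz} studied populations in which cooperation pays under scarcity and defection pays under abundance. Depending on the payoffs, trajectories converge, follow closed orbits, or approach a heteroclinic cycle on the boundary. The last outcome is the oscillatory tragedy of the commons (o-TOC). Later work classified broader families of feedback games \cite{tilman,ito} and found limit cycles caused by nonlinear imitation \cite{liu} or mutation \cite{gong}. For the mutation model, Gong \emph{et al.} \cite{gong} gave sufficient conditions that exclude closed orbits, and used a Li\'enard form to prove uniqueness of the limit cycle under a linear constraint on the payoffs.

Random payoffs also change the outcome of selection \cite{stollmeier,wang}. The closest work to ours is that of Chen \emph{et al.} \cite{chen}, who combined the noise-corrected replicator equation of Wang \emph{et al.} \cite{wang} with the feedback of Ref.~\cite{weitz}. Their main result is a sign criterion, $G_{\rm stable}>0$, for noise to move the interior equilibrium toward \emph{local} stability. They also computed the first Lyapunov coefficient and the stability index of the boundary cycle. Global stability for arbitrary payoffs was left open. It is a separate question, since a stable equilibrium and a repelling boundary can have limit cycles between them, as happens in predator-prey models \cite{hofbauerso}.

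Here we prove a necessary and sufficient criterion for \emph{global} stability in the same deterministic model. It holds outside an explicit exceptional set of parameters. In particular, it covers every game with $G_{\rm stable}\ge0$, every o-TOC game, and all payoff matrices when $0.085\le\theta\le11.8$. We also show that each exceptional combination of payoff sensitivities and restoration rate admits a counterexample. The proof compares the two halves of an oscillation by Filippov's classical method \cite{filippov,zhang}, which has also given exact criteria in predator-prey theory \cite{sugie}. The new step is an inequality showing that, outside the exceptional set, damping of the smallest and largest oscillations implies damping at every intermediate amplitude.

\section{Methods}

\subsection{Replicator dynamics}

Let $x$ be the fraction of cooperators and $n$ the resource level. The barren ($i=0$) and abundant ($i=1$) environments have arbitrary real payoffs $R_i,S_i,T_i,P_i$. Put $\alpha_i=R_i-T_i$, $\beta_i=S_i-P_i$, and
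\begin{equation}
A(x)=\alpha_0x+\beta_0(1-x),\quad W(x)=w_1x+w_0(1-x),\quad w_1=\alpha_0-\alpha_1,\quad w_0=\beta_0-\beta_1 .
\end{equation}
Thus $W$, which is $-D$ in Ref.~\cite{chen}, is the sensitivity of the defectors' advantage to the resource. The model of Ref.~\cite{chen} is
\begin{equation}\label{eq:sys}
\begin{gathered}
\dot x=s\,x(1-x)F(x,n),\qquad \dot n=\lambda\, n(1-n)(x-x^*),\\
F(x,n)=A(x)-nW(x)+\kappa(\tfrac12-x)W(x)^2 ,
\end{gathered}
\end{equation}
with $\kappa=sk^2$, $x^*=1/(1+\theta)$ and $\lambda=\varepsilon(1+\theta)$. The selection intensity $s$, noise intensity $k$, restoration rate $\theta$ and environmental speed $\varepsilon$ are positive throughout. Orbits are taken in $\Omega=(0,1)^2$. We call coexistence \emph{globally stable} if some fixed point $E=(x^*,n^*)\in\Omega$ is Lyapunov stable and attracts all of $\Omega$.

\subsection{Strategy nullcline}

We abbreviate
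\begin{equation}
W_*=W(x^*),\quad \bar w=\tfrac12(w_0+w_1),\quad \delta=w_1-w_0,\quad \Delta=\alpha_1\beta_0-\alpha_0\beta_1=A'W-AW' .
\end{equation}
Where $W>0$ we have $F=W(x)[\Phi(x)-n]$, with
\begin{equation}\label{eq:Phi}
\Phi=\frac AW+\kappa(\tfrac12-x)W,\qquad \Phi'=\frac{\Delta}{W^2}-\kappa(2W-\bar w).
\end{equation}
If $w_0,w_1>0$, then
\begin{equation}\label{eq:ends}
\Phi(1)-\Phi(0)=\frac{\Delta}{w_0w_1}-\kappa\bar w,\qquad \Phi''=-2\delta\Big(\frac{\Delta}{W^3}+\kappa\Big).
\end{equation}
The quantity of Ref.~\cite{chen} is $G_{\rm stable}=2(1+\theta)^2W_*(2W_*-\bar w)$.

The reflection $(x,n)\mapsto(1-x,1-n)$ gives a system of the same form, with $(\alpha_0,\beta_0,\alpha_1,\beta_1,\theta)$ replaced by $(-\beta_1,-\alpha_1,-\beta_0,-\alpha_0,1/\theta)$. It exchanges $w_0$ and $w_1$ and preserves $W_*$, $\bar w$, $\Delta$ and $\lambda$. Our statements are invariant under it, so the proofs may assume $w_1\ge w_0$.

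\section{Results and discussion}

\subsection{Global stability of the interior fixed point}

We state the results here and prove them in the Appendices. The criterion has a boundary part, a local part and a heteroclinic part:
\begin{itemize}
\item[(B)] $F(x,0)>0$ for $0<x\le x^*$, and $F(x,1)<0$ for $x^*\le x<1$.
\item[(L)] $\kappa W_*^2(2W_*-\bar w)\ge\Delta$, with strict inequality if $w_0=w_1$.
\item[(H)] If $F(x,0)>0>F(x,1)$ for all $0<x<1$, then $\kappa w_0w_1\bar w\ge\Delta$.
\end{itemize}
Condition (B) concerns the signs of two polynomials of degree at most three. At $x=x^*$ it says that $W_*>0$ and $0<n^*=\Phi(x^*)<1$. None of the conditions involves $\varepsilon$.

Call the triple $(w_0,w_1,\theta)$ \emph{exceptional} if
\begin{equation}\label{eq:exc}
0<3W_*<\bar w\quad\text{and}\quad \frac{\theta}{(\theta-1)^2}<\frac{\rho(1-3\rho)}{1-\rho},\qquad\text{where }\rho=\frac{W_*}{\bar w}.
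\end{equation}
The first inequality forces $\theta\ne1$.

\begin{theorem}\label{th:main}
For arbitrary payoffs, global stability of coexistence implies (B), (L) and (H). Conversely, these conditions imply global stability, except possibly when $(w_0,w_1,\theta)$ is exceptional and $-\kappa\bar w^3/27<\Delta<0$. In particular, they are necessary and sufficient under any one of the assumptions
\begin{equation}\label{eq:cases}
\Delta\ge0,\qquad G_{\rm stable}\ge0,\qquad \theta+1/\theta\le7+2\sqrt6 .
\end{equation}
\end{theorem}

Under (B), let $I=(x_-,x_+)$ be the component containing $x^*$ of the set $\{x\in(0,1):F(x,0)>0>F(x,1)\}$. On $I$ we have $W>0$ and $0<\Phi<1$. The rational function $\Phi$ therefore has limits $\Phi_\pm$ at $x_\pm$. They govern the behavior near the boundary, also for exceptional triples.

\begin{theorem}\label{th:bdry}
Assume (B).

(a) If $\Phi_->\Phi_+$, all orbits eventually remain in one compact subset of $\Omega$, and each tends to $E$ or to a periodic orbit.

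(b) We have $\Phi_-<\Phi_+$ exactly when (H) fails. In that case every orbit starting close enough to $\partial\Omega$ tends to $\partial\Omega$.
\end{theorem}

The exception in Theorem~\ref{th:main} cannot be removed for any exceptional triple.

\begin{theorem}\label{th:sharp}
Let $(w_0,w_1,\theta)$ be exceptional. There are payoffs with these $w_0,w_1$, and a number $\kappa_0>0$, such that for all $0<\kappa<\kappa_0$ conditions (B), (L) and (H) hold and $E$ is linearly stable. Moreover:

(a) For every $s$ and $\varepsilon$, at least two limit cycles surround $E$ when $\kappa<\kappa_0$ is close enough to $\kappa_0$.

(b) If $w_0w_1\le0$, then for every $s$ and $\kappa<\kappa_0$, coexistence is globally stable when $\varepsilon$ is small enough.

Exceptional triples exist for every $\theta$ with $\theta+1/\theta>7+2\sqrt6$.
\end{theorem}

For example, $(w_0,w_1,\theta)=(0,1,19)$ is exceptional. By (a) and (b), changing $\varepsilon$ alone can then create or destroy global stability. Hence no criterion independent of $\varepsilon$ can cover all parameters.

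\subsection{The stabilizing noise interval}

Consider the setting of Ref.~\cite{weitz},
\begin{equation}\label{eq:otoc}
\alpha_0,\beta_0>0>\alpha_1,\beta_1,\qquad \Delta\ge0 .
\end{equation}
Without noise, $\Delta=0$ gives neutral cycles and $\Delta>0$ gives the o-TOC. Define
\begin{equation}
\kappa_C=\inf\{\kappa>0:\kappa W_*^2(2W_*-\bar w)\ge\Delta\},\qquad \kappa_H=\frac{\Delta}{w_0w_1\bar w},
\end{equation}
with $\inf\emptyset=\infty$. Let $\kappa_B$ be the least $\kappa$ at which $\Phi$ takes the value $0$ or $1$ on $[0,1]$. Finally, with $\hat n=A(x^*)/W_*$, put
\begin{equation}
\kappa_E=\frac{2(1+\theta)\,\hat n}{(1-\theta)W_*}\ \ (\theta<1),\qquad \kappa_E=\infty\ \ (\theta=1),\qquad \kappa_E=\frac{2(1+\theta)(1-\hat n)}{(\theta-1)W_*}\ \ (\theta>1).
\end{equation}

\begin{corollary}\label{cor}
Under Eq.~\eqref{eq:otoc}, coexistence is globally stable if and only if
\begin{equation}
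\max\{\kappa_C,\min(\kappa_H,\kappa_B)\}\le sk^2<\kappa_E ,
\end{equation}
where the first inequality is strict if $w_0=w_1$.
\end{corollary}

We now apply this to the three families studied in Ref.~\cite{chen}.

\subsection{Donation game}

A donation game with cost $r>0$, paired with its row-swapped form, has $w_0=w_1=2r$, $\Delta=0$ and $\hat n=1/2$. Coexistence is globally stable exactly when $2r|\theta-1|\kappa<1+\theta$. Arbitrarily weak noise thus damps every one of the neutral cycles.

\subsection{Prisoner's dilemma}

For a prisoner's dilemma and its row-swapped form, $w_1=2(T-R)$, $w_0=2(P-S)$, $\Delta=0$ and $\hat n=1/2$. Global stability is equivalent to
\begin{equation}
(3-\theta)(T-R)+(3\theta-1)(P-S)\ge0,\qquad 2\kappa|\theta-1|\,[T-R+\theta(P-S)]<(1+\theta)^2 .
\end{equation}
The first inequality is $G_{\rm stable}\ge0$, and the second says that $E$ exists. If the first fails and the noise is weak, then $E$ is a source, $0<\Phi<1$ and $\Phi(0)>\Phi(1)$. By Theorem~\ref{th:bdry}(a), every other orbit then tends to a periodic orbit.

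\subsection{Heteroclinic cycle case}

Take $(R_0,S_0,T_0,P_0)=(5,1,3,0)$ and $(R_1,S_1,T_1,P_1)=(3,0,5,2)$. Then $w_0=3$, $w_1=4$, $\Delta=2$, and
\begin{equation}
\kappa_C=\frac{4(1+\theta)^3}{(3\theta+4)^2(5\theta+9)},\qquad \kappa_H=\frac1{21}.
\end{equation}
Here $\kappa_C$ is the Hopf point of Ref.~\cite{chen}. Since $1/3\le A/W\le1/2$ and $|(\frac12-x)W|\le2$, we have $\kappa_B>\kappa_H$. Global stability therefore holds exactly for $\max(\kappa_C,1/21)\le\kappa<\kappa_E$. For $s=0.1$ the rounded values are
\begin{center}
\begin{tabular}{ccc}
\hline
$\theta$ & \quad Hopf point\quad & \quad global stability\quad\\
\hline
$0.9$ & $k=0.673$ & $0.690\le k<6.83$\\
$1$ & $k=0.683$ & $0.690\le k$\\
$2$ & $k=0.754$ & $0.754\le k<3.29$\\
\hline
\end{tabular}
\end{center}
At $\theta=2$ the Hopf bifurcation ends the oscillations for all initial states. At $\theta=1$ it does not: for $16/343<\kappa<1/21$, both $E$ and the boundary attract open sets of orbits.

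\subsection{Mechanism and discussion}

Under (B), define on $I$ the potential
\begin{equation}\label{eq:g}
g(x)=\frac\lambda s\int_{x^*}^x\frac{(u-x^*)\,du}{u(1-u)W(u)} .
\end{equation}
For a constant $\bar n\in(0,1)$, the function $V=g(x)-\bar n\ln n-(1-\bar n)\ln(1-n)$ satisfies
\begin{equation}\label{eq:V}
\dot V=\lambda(x-x^*)[\Phi(x)-\bar n].
\end{equation}
With $\bar n=n^*$ this is a Lyapunov function if $\Phi$ decreases. At a generic Hopf point, however, $\Phi$ has a strict extremum at $x^*$ and $\dot V$ changes sign. To reach the exact threshold, the gain on one side of $x^*$ must be compared with the loss on the other.

Call points $x_1<x^*<x_2$ of $I$ a \emph{balanced pair} if $g(x_1)=g(x_2)$. Oscillations shrink if $\Phi(x_1)>\Phi(x_2)$ for all such pairs. By Eq.~\eqref{eq:Phi}, this inequality reads
\begin{equation}\label{eq:chord}
\kappa\,W(x_1)W(x_2)\,[W(x_1)+W(x_2)-\bar w]>\Delta .
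\end{equation}
Its limit as $x_1,x_2\to x^*$ is the inequality in (L), and its limit as $(x_1,x_2)\to(0,1)$ is the inequality in (H). Appendix~\ref{app:key} shows that, for nonexceptional triples, the extreme pairs control all the others.

\section{Conclusion}

For the noise-corrected replicator equation, conditions (B), (L) and (H) decide global stability outside an explicit exceptional set. For every o-TOC game they give the exact range of noise intensities that bring all interior states to coexistence. Within the exceptional set we have shown that the answer can depend on the speed of the environment, but we have not located the transition. We also give no upper bound on the number of limit cycles when global stability fails. Finite populations and corrections beyond weak selection are outside the scope of our theorems.

\appendix

\section{Rotation and comparison of orbits}

This Appendix assumes (B). Then $E$ is the only fixed point in $\Omega$. If $x_->0$, condition (B) gives $F(x_-,0)>0=F(x_-,1)$. Hence $W(x_-)>0$, $\Phi_-=1$, and $\dot x>0$ on the line $x=x_-$ in $\Omega$. Likewise, if $x_+<1$, then $W(x_+)>0$, $\Phi_+=0$, and $\dot x<0$ on $x=x_+$. The strip $I\times(0,1)$ is therefore forward invariant. Orbits cross $x=x^*$ transversally, rightward below $E$ and leftward above it. We write $v=\ln[n/(1-n)]$, so that $\dot v=\lambda(x-x^*)$.

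\begin{lemma}\label{lem:rot}
Every orbit converges to $E$ or crosses $x=x^*$ at arbitrarily large times. In particular, every orbit enters the strip.
\end{lemma}

\begin{proof}
By reflection it suffices to treat an orbit with $x<x^*$ for all large times. Then $n$ decreases to a limit $n_\infty$, and the $\omega$-limit set is an invariant subset of $[0,x^*]\times\{n_\infty\}$. If $n_\infty>0$, invariance forces $x=x^*$ on this set, so it is $\{E\}$. If $n_\infty=0$, then by (B) it is $\{(0,0)\}$. In that case $n$ decays exponentially, and (B) gives
\[
\frac{d}{dt}\ln\frac{x}{1-x}=sF(x,n)\ge-s\,n\max_{[0,1]}|W| .
\]
The right side is integrable in time, which contradicts $x\to0$.
\end{proof}

The next lemma is Filippov's comparison \cite{filippov,zhang}, proved in the form we need.

\begin{lemma}\label{lem:comp}
Let an orbit cross $x=x^*$ successively at heights $n_0<n^*$, $n_1>n^*$ and $n_2<n^*$. If $\Phi(x_1)>\Phi(x_2)$ for all balanced pairs in the $x$-range of this turn, then $n_2>n_0$. If $\Phi(x_1)<\Phi(x_2)$ for all of them, then $n_2<n_0$.
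\end{lemma}

\begin{proof}
Put $z=g(x)$. Let $\Phi_L(z)$ and $\Phi_R(z)$ be the values of $\Phi$ to the left and right of $x^*$, and let $v_j$ correspond to $n_j$. The right and left arcs are graphs $z_R(v)$ on $[v_0,v_1]$ and $z_L(v)$ on $[v_2,v_1]$. Each vanishes exactly at its endpoints, and
\begin{equation}\label{eq:fil}
dz_i/dv=\Phi_i(z_i)-n(v),\qquad i=L,R .
\end{equation}
Suppose $\Phi_L>\Phi_R$ for $z>0$. Near a common endpoint the arcs can be written as $v_i(z)$, with $dv_i/dz=1/[\Phi_i(z)-n(v_i)]$. The right sides are continuous, and Lipschitz in $v$, because $n\ne n^*$ at the endpoint. The one with $i=L$ is smaller for $z>0$. Thus $v_R-v_L$ vanishes at $z=0$ and solves a linear equation with a bounded coefficient and positive forcing. Hence $v_L(z)<v_R(z)$ for small $z>0$.

At the upper endpoint both $v_i(z)$ decrease, so $z_L<z_R$ just below $v_1$. By Eq.~\eqref{eq:fil}, $z_L-z_R$ has positive derivative at any zero in $(\max(v_0,v_2),v_1)$. This is impossible at the largest such zero. Hence $z_L<z_R$ on that whole interval, which gives $v_2\ge v_0$. If $v_2=v_0$, the lower endpoint is common too. There both $v_i(z)$ increase, so $z_L>z_R$ just above $v_0$, a contradiction. The second claim follows by exchanging $L$ and $R$.
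\end{proof}

\section{Attraction and repulsion of the boundary}

\begin{proof}[Proof of Theorem~\ref{th:bdry}]
We first prove the equivalence in (b). If $I\ne(0,1)$, then (H) holds vacuously, and $\Phi_-=1$ or $\Phi_+=0$, so $\Phi_-\ge\Phi_+$. Let $I=(0,1)$, so that $w_0,w_1\ge0$. If both are positive, the equivalence is Eq.~\eqref{eq:ends}. If $w_0=0$, then $F(0,0)=F(0,1)=\beta_0$, which forces $\beta_0=0$. Then $\Delta=0$, (H) holds, and $\Phi_+-\Phi_-=-\kappa\bar w<0$. The case $w_1=0$ is symmetric.

For the dynamics we correct $V$ by a bounded term, in the spirit of average Lyapunov functions \cite{hs}. Let $\chi=\pm1$ be the sign of $\Phi_+-\Phi_-$, and take $\bar n$ strictly between $\Phi_-$ and $\Phi_+$. By Eq.~\eqref{eq:V}, $|\dot V|\le\lambda$ in the strip. There are also $\gamma>0$ and a compact interval $J\subset I$ with $\chi\dot V\ge2\gamma$ for $x\in I\setminus J$.

Choose a smooth nondecreasing function $h$ such that $h'>0$ on $J$ and $h'$ has compact support $J'\subset I$. Put $Z=V-\chi C h(x)\tanh(\eta v)$ and $\omega=sx(1-x)Wh'\ge0$. Then
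\[
\chi\dot Z\ge\chi\dot V+C\omega(x)\,[n-\Phi(x)]\tanh(\eta v)-C\eta\lambda\sup|h| .
\]
We choose positive constants in the following order:
\begin{itemize}
\item $\mu$ with $2\mu\le\Phi\le1-2\mu$ on $J'$;
\item $C$ with $C\mu\omega\ge\lambda+2\gamma$ on $J$;
\item $\eta$ with $C\eta\lambda\sup|h|\le\gamma$;
\item $L$ with $(n-\Phi)\tanh(\eta v)\ge\mu$ for $x\in J'$ and $|v|\ge L$.
\end{itemize}
Then $\chi\dot Z\ge\gamma$ in the strip outside the compact set $K=\{x\in J',\,|v|\le L\}$. Within the strip, $Z$ is bounded below and tends to infinity exactly on approach to $\partial\Omega$. Indeed, the integral \eqref{eq:g} diverges at an endpoint of $I$ exactly when that endpoint is $0$ or $1$. Fix $Z_0>\max_KZ$.

If $\chi=1$, the strip is $\Omega$, and $Z\to\infty$ along every orbit starting in $\{Z>Z_0\}$. This proves (b). If $\chi=-1$, every orbit enters the strip by Lemma~\ref{lem:rot}, then reaches $\{Z\le Z_0\}$ and stays there. This set has compact closure in $\Omega$. The Jacobian at $E$ has positive determinant [see Eq.~\eqref{eq:jac}], so $E$ has no homoclinic orbit. The Poincar\'e--Bendixson theorem gives (a).
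\end{proof}

\section{The inequality for balanced pairs}\label{app:key}

Assume $w_1>w_0$, $\bar w>0$ and $W_*>0$. We use the increasing coordinate $y=W(x)/\bar w$, in which $x^*$ becomes $\rho$. Put
\[
p=\frac{w_0w_1}{\bar w^2},\quad c=\frac{\Delta}{\kappa\bar w^3},\quad q(y)=2y-y^2-p,\quad f(y)=y^2(2y-1),\quad U(y)=y^2-y+\frac cy .
\]
Direct substitution gives
\begin{equation}
q=\frac{\delta^2}{\bar w^2}\,x(1-x),\qquad \Phi=\text{const}-\frac{\kappa\bar w^2}{\delta}\,U,\qquad U'=\frac{f-c}{y^2}.
\end{equation}
The function $f$ decreases on $(0,\frac13]$ from $0$ to $-\frac1{27}$, and then increases. Below, $a$ and $b$ always lie in the interval $\{y>0:q(y)>0\}$, which contains the image of $I$. Define
\[
M(a,b;m)=\int_a^b\frac{y-m}{y\,q(y)}\,dy .
\]
Balanced pairs satisfy $a<\rho<b$ and $M(a,b;\rho)=0$. Since $1-\rho=\delta(\frac12-x^*)/\bar w$, we have $q(\rho)=4\theta(1-\rho)^2/(\theta-1)^2$ for $\theta\neq1$. So the triple is exceptional exactly when
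\begin{equation}\label{eq:exc2}
\rho<\tfrac13\quad\text{and}\quad q(\rho)<4\rho(1-\rho)(1-3\rho).
\end{equation}

\begin{lemma}\label{lem:key}
Let $a<\rho<b$ and $M(a,b;\rho)=0$.

(a) If the triple is not exceptional, $c\le f(\rho)$ and $c\le\max(p,0)$, then $U(a)<U(b)$.

(b) If the triple is exceptional, $c=f(\rho)$, and $a,b$ are close enough to $\rho$, then $U(a)>U(b)$.
\end{lemma}

\begin{proof}
The difference $U(b)-U(a)$ decreases with $c$, while $M$ does not depend on $c$. In (a) we may therefore assume $c=\min\{f(\rho),\max(p,0)\}$.

The idea is to evaluate $M$ on pairs with equal values of $U$, which obey algebraic relations. Let $f(m)=c$. Call $a<m<b$ a \emph{level pair} about $m$ if $U(a)=U(b)=\ell$ and $U'\ne0$ on $(a,m)\cup(m,b)$. Such a pair is reached from $(m,m)$ through nested level pairs as the level moves from $U(m)$ to $\ell$. At the endpoints of the intermediate pairs $U'\ne0$. For each pair,
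\begin{equation}\label{eq:cubic}
y[U(y)-\ell]=y^3-y^2-\ell y+c=(y-a)(y-b)(y-r),\qquad r=1-a-b,\quad abr=-c .
\end{equation}
Hence $U'(a)=(a-b)(a-r)/a$ and $U'(b)=(b-a)(b-r)/b$. Along the intermediate pairs,
\begin{equation}\label{eq:dM}
\frac{d}{d\ell}M(a,b;m)=\frac1{b-a}\left[\frac{b-m}{(b-r)q(b)}-\frac{m-a}{(a-r)q(a)}\right].
\end{equation}

\emph{Case 1: $\rho\ge1/3$.} Take $m\in[\frac13,\rho]$ with $f(m)=c$. Then $U$ increases strictly on $[m,\infty)$. We claim that $M(a,b;m)<0$ for every level pair about $m$. The level increases away from $m$, so it suffices to show that the right side of Eq.~\eqref{eq:dM} is negative. Here $U'(a)<0$ gives $r<a$.

First,
\[
f(\sqrt{ab})=ab(2\sqrt{ab}-1)<ab(a+b-1)=c=f(m).
\]
Thus $\sqrt{ab}<m$, so $2ab<m(a+b)$. Equivalently,
\begin{equation}\label{eq:harm}
(b-m)/b<(m-a)/a .
\end{equation}
Second, we show that $N(y)=(y-r)q(y)/y$ satisfies $0<N(a)\le N(b)$. If $c\le0$, then $r\ge0$ and $a+b\le1$. Hence $0<1-r/a\le1-r/b$ and $q(b)-q(a)=(b-a)(2-a-b)>0$, as required. If $c>0$, then $c\le p$, and Eq.~\eqref{eq:cubic} gives
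\begin{equation}\label{eq:id}
\frac{(y+1)q(y)}{y}=2-p-\ell-\frac{p-c}{y}\qquad\text{for }y=a,b .
\end{equation}
This quantity is positive, and at least as large at $b$ as at $a$. Its positivity gives $2-c-\ell\ge2-p-\ell>0$. Evaluating the cubic in Eq.~\eqref{eq:cubic} at $y=-1$ yields $(1+a)(1+b)(1+r)=2-c-\ell$, so $r>-1$. Therefore $(y-r)/(y+1)$ is positive and increasing for $y\ge a$. Multiplying it by Eq.~\eqref{eq:id} gives $0<N(a)\le N(b)$. Together with Eq.~\eqref{eq:harm}, this proves the claim.

Now let $(a,b)$ be the pair in the lemma, and suppose $U(a)\ge U(b)$. Since $b>m$, we have $U(b)>U(m)$ and $a<m$. Let $a'$ be the largest point of $[a,m)$ with $U(a')=U(b)$. The set where $f<c$ is an interval ending at $m$, so $U'<0$ on $(a',m)$ and $(a',b)$ is a level pair. Then
\[
0=M(a,b;\rho)\le M(a',b;\rho)\le M(a',b;m)<0,
\]
a contradiction.

\emph{Case 2: $\rho<1/3$.} Now $c=f(\rho)<0$, and we take $m=\rho$. The function $U$ increases up to $m$, decreases to a local minimum, and then increases again. For intermediate level pairs about $m$, $U'(b)<0$ gives $r>b$. The level decreases away from $m$. By Eq.~\eqref{eq:dM}, as the pair widens the derivative of $M$ has the sign of
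\[
\Theta=(b-m)(r-a)q(a)-(m-a)(r-b)q(b).
\]
Put $\sigma=a+b-2m$ and $\tau=(m-a)(b-m)>0$. Then $r=1-2m-\sigma$, and the relation $abr=m^2(1-2m)$ becomes $\tau r=m\sigma(r-m)$. Hence
\begin{equation}\label{eq:st}
0<\tau<m\sigma,\qquad \sigma+2m<1 .
\end{equation}
We can write
\[
\Theta=(r-m)\big[(b-m)q(a)-(m-a)q(b)\big]+\tau\big[q(a)+q(b)\big].
\]
Expanding $q$ about $m$, the first bracket is $q(m)\sigma-4(1-m)\tau+\tau\sigma$. The second is $2q(m)+2(1-m)\sigma-\sigma^2-2\tau$. Using $(r-m)\sigma/\tau=r/m$, we obtain
\begin{equation}\label{eq:Theta}
\frac{\Theta}{\tau}=\frac{1-\sigma}{m}\big[q(m)-4m(1-m)(1-3m)\big]+\sigma\big[2(1-m)(1+6m)+r-m-\sigma\big]-2\tau .
\end{equation}
Since $2(1-m)(1+6m)>1$, Eq.~\eqref{eq:st} shows that the last two terms have a sum greater than $\sigma(1-\sigma-2m)>0$.

If the triple is not exceptional, the first term is nonnegative by Eq.~\eqref{eq:exc2}. Hence $M>0$ on every level pair. Suppose the pair in the lemma has $U(a)\ge U(b)$, and let $b'$ be the smallest point of $(m,b]$ with $U(b')=U(a)$. Then $(a,b')$ is a level pair, and $0=M(a,b;m)\ge M(a,b';m)>0$. This contradiction completes (a).

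If the triple is exceptional, Eq.~\eqref{eq:Theta} is negative for small $\sigma$ and $\tau$. Hence $M<0$ on all narrow level pairs. For $(a,b)$ as in (b), let $(a,b')$ be the level pair with the same $a$. Then $M(a,b';m)<0=M(a,b;m)$, so $b>b'$ and $U(b)<U(b')=U(a)$.
\end{proof}

\section{Proof of the global criterion}

\subsection{Necessity in Theorem~\ref{th:main}}

Suppose $E$ is globally stable. Then $W_*\ne0$, since otherwise the whole line $x=x^*$ would consist of fixed points. The Jacobian at $E$ has
\begin{equation}\label{eq:jac}
\det=s\lambda\, x^*(1-x^*)\,n^*(1-n^*)\,W_*,\qquad {\rm tr}=s\,x^*(1-x^*)\,\frac{\Delta-\kappa W_*^2(2W_*-\bar w)}{W_*}.
\end{equation}
Stability gives $W_*>0$ and ${\rm tr}\le0$. In particular, $F(x^*,0)>0>F(x^*,1)$.

If the first half of (B) failed, there would be a fixed point $(x_0,0)$ with $0<x_0<x^*$. Its eigenvalue transverse to the edge is $\lambda(x_0-x^*)<0$. Its stable manifold would then meet $\Omega$, whatever the other eigenvalue, which is a contradiction. The second half of (B) follows by reflection.

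The inequality ${\rm tr}\le0$ is the weak form of (L). If $w_0=w_1$ and equality holds, then $\Phi\equiv n^*$. In that case $V$ with $\bar n=n^*$ is a nonconstant first integral, which is impossible. Finally, (H) follows from Theorem~\ref{th:bdry}(b).

\subsection{Sufficiency in Theorem~\ref{th:main}}

Assume (B), (L), (H) and $w_1\ge w_0$, and exclude the exception stated in the theorem. We first show that $\Phi(x_1)>\Phi(x_2)$ for all balanced pairs. If $w_0=w_1$, then $\Phi'$ is a negative constant by (L). So let $w_1>w_0$.

If $w_0\le0$, then $W$ vanishes at some $x_D\in[0,x^*)$. Condition (B) gives $A(x_D)=F(x_D,0)\ge0$, and $\Delta=-\delta A(x_D)$. Thus
\begin{equation}\label{eq:sign}
w_0\le0\ \Longrightarrow\ \Delta\le0 .
\end{equation}
If $\bar w\le0$, Eqs.~\eqref{eq:Phi} and \eqref{eq:sign} give $\Phi'<0$ on $I$. So let $\bar w>0$, in which case (L) reads $c\le f(\rho)$. Three cases remain.
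\begin{itemize}
\item The triple is exceptional. Then $c\le f(\rho)<0$, so our assumption forces $c\le-1/27$. Hence $U$ is strictly increasing.
\item The triple is not exceptional and $c\le\max(p,0)$. Then Lemma~\ref{lem:key}(a) applies.
\item We have $c>\max(p,0)$. Then $\Delta>0$, and $w_0>0$ by Eq.~\eqref{eq:sign}. By (B) and Eq.~\eqref{eq:ends}, $\Phi$ is concave and $0\le\Phi(0)<\Phi(1)$. Thus $\Phi>0$ on $(0,1]$, and $x_+=1$. Since $c>p$, condition (H) requires $I\ne(0,1)$. So $x_->0$ and $\Phi(x_-)=1$. As $\Phi<1$ on $I$, concavity makes it strictly decreasing there.
\end{itemize}

By Lemma~\ref{lem:comp}, every full turn now returns to the segment $\{x=x^*,\,n<n^*\}$ strictly closer to $E$. It follows that $E$ is locally asymptotically stable. If ${\rm tr}<0$ this is linear stability. If ${\rm tr}=0$, the eigenvalues are purely imaginary, so all nearby orbits make full turns, and the continuous return map moves each point toward $E$.

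Suppose some orbit does not converge to $E$. By Lemma~\ref{lem:rot} it makes infinitely many turns. Its lower crossing heights increase to a limit $n_\infty\le n^*$. The basin of $E$ is open, so $(x^*,n_\infty)$ lies outside it. The orbit through this point therefore makes a full turn and returns above $n_\infty$. By continuity and transversality, so do all nearby orbits. This contradicts the definition of $n_\infty$ and proves global stability.

It remains to check the cases \eqref{eq:cases}. The case $\Delta\ge0$ is immediate. An exceptional triple has $0<2W_*<\bar w$, so $G_{\rm stable}<0$. Also,
\begin{equation}\label{eq:amgm}
\frac{\rho(1-3\rho)}{1-\rho}=5-3(1-\rho)-\frac2{1-\rho}\le5-2\sqrt6\qquad(\rho<1),
\end{equation}
with equality at $\rho=1-\sqrt{2/3}$. Hence an exceptional triple has $(\theta-1)^2/\theta>5+2\sqrt6$, that is, $\theta+1/\theta>7+2\sqrt6$. \qed

\subsection{Proof of Corollary~\ref{cor}}

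Here $w_0,w_1>0$ and $0<A/W<1$ on $[0,1]$. Since $n^*=\hat n+\kappa W_*(\theta-1)/[2(1+\theta)]$, the point $E$ exists exactly when $\kappa<\kappa_E$. Condition (L) is $\kappa\ge\kappa_C$. It is strict if $w_0=w_1$, and in that case $\kappa_C=\kappa_H$.

These two conditions imply (B). Indeed, take $w_1\ge w_0$, so that $\Phi$ is concave. From $\Phi'(x^*)\le0$ we get $\Phi\le n^*<1$ on $[x^*,1]$. On $[0,x^*]$ we have $\Phi\ge\min\{\Phi(0),n^*\}>0$.

If $\kappa<\kappa_B$, then $I=(0,1)$ and (H) means $\kappa\ge\kappa_H$. If $\kappa\ge\kappa_B$, then $\Phi(x)\notin(0,1)$ for some $x\in[0,1]$, because $\Phi(x)$ is affine in $\kappa$. If this $x$ is interior, (H) is vacuous. Otherwise $\Phi(0)\ge1>\Phi(1)$ or $\Phi(0)>0\ge\Phi(1)$, and (H) holds by Eq.~\eqref{eq:ends}. Thus (H) is equivalent to $\kappa\ge\min(\kappa_H,\kappa_B)$, and Theorem~\ref{th:main} applies. \qed

\section{Limit cycles for exceptional triples}

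\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take $w_1>w_0$. Since $W_*<\bar w$, we have $x^*<1/2$. Choose $\alpha_0=\beta_0=\nu>0$, $\alpha_1=\nu-w_1$ and $\beta_1=\nu-w_0$. Then $A\equiv\nu$ and $\Delta=-\nu\delta$. Put
\[
\kappa_0=\frac{\nu\delta}{W_*^2(\bar w-2W_*)} .
\]
We have $c=f(\rho)$ at $\kappa_0$, and (L) holds strictly for $\kappa<\kappa_0$. Fix $\nu$ so small that $\Phi<1$ on $[x^*,1]$ for all $\kappa\le\kappa_0$. Since $F(x,0)\ge\nu$ on $[0,x^*]$, condition (B) holds. By Eq.~\eqref{eq:jac}, $E$ is linearly stable for $\kappa<\kappa_0$.

If $w_0\le0$, then $F(x,1)=\nu$ at the zero of $W$, so $x_->0$. Whenever $x_->0$, we have $\Phi_-=1>\Phi_+$. If instead $x_-=0$, then $w_0>0$ and $\Phi_-=\Phi(0)>\max\{0,\Phi(1)\}\ge\Phi_+$. In both cases (H) holds and Theorem~\ref{th:bdry}(a) applies.

(a) At $\kappa_0$ the eigenvalues at $E$ are purely imaginary. By Lemmas~\ref{lem:key}(b) and \ref{lem:comp}, a small turn around $E$ has $n_2<n_0$. Fix its starting height $n_0$. The inequality persists for $\kappa$ slightly below $\kappa_0$. The turn and the vertical segment between its endpoints form a Jordan curve around $E$. The backward orbit stays inside this curve and cannot accumulate at the sink $E$, so its $\alpha$-limit set is a periodic orbit. The forward orbit stays outside, and by Theorem~\ref{th:bdry}(a) it tends to a second periodic orbit. Both are limit sets of a nonperiodic orbit. They are isolated because the return map is analytic.

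(b) Now $x_->0$. For $\kappa<\kappa_0$ and $0<y\le\rho$ we have $c<f(\rho)\le f(y)$. Hence $\Phi'<0$ on $[x_-,x']$ for some $x'\in I$ with $x'>x^*$. Fix $n'$ with $\Phi(x')<n'<n^*$. On $[x_-,x^*]\times[0,n']$ we have $\dot x\ge\gamma$, for some $\gamma>0$ independent of $\varepsilon$.

Any periodic orbit lies in the strip. Its left arc spends time at most $1/\gamma$ below $n'$, and $|\dot n|\le\lambda$. If $\lambda<\gamma[n'-\Phi(x')]$, the whole orbit therefore has $n>\Phi(x')$. It could then cross $x=x'$ only leftward, so it lies in $x<x'$. There $\Phi$ decreases, and Lemma~\ref{lem:comp} shows that the orbit cannot close. By Theorem~\ref{th:bdry}(a), all orbits converge to the sink $E$.

Finally, let $\theta+1/\theta>7+2\sqrt6$. Take $\bar w=1$ and $\delta=\sqrt{2/3}\,/(\frac12-x^*)$. Then $\rho=1-\sqrt{2/3}\in(0,\frac13)$, and the triple is exceptional by the equality case of Eq.~\eqref{eq:amgm}.
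\end{proof}

\begin{thebibliography}{99}
\bibitem{hardin} G. Hardin, The tragedy of the commons, Science \textbf{162}, 1243 (1968).
\bibitem{weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, An oscillating tragedy of the commons in replicator dynamics with game-environment feedback, Proc. Natl. Acad. Sci. U.S.A. \textbf{113}, E7518 (2016).
\bibitem{tilman} A. R. Tilman, J. B. Plotkin, and E. Ak\c{c}ay, Evolutionary games with environmental feedbacks, Nat. Commun. \textbf{11}, 915 (2020).
\bibitem{ito} H. Ito and M. Yamamichi, A complete classification of evolutionary games with environmental feedback, PNAS Nexus \textbf{3}, pgae455 (2024).
\bibitem{liu} Y. Liu, L. Cao, and B. Wu, General non-linear imitation leads to limit cycles in eco-evolutionary dynamics, arXiv:2210.10552.
\bibitem{gong} L. Gong, W. Yao, J. Gao, and M. Cao, Limit cycles analysis and control of evolutionary game dynamics with environmental feedback, Automatica \textbf{145}, 110536 (2022); arXiv:2205.10734.
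\bibitem{stollmeier} F. Stollmeier and J. Nagler, Unfair and anomalous evolutionary dynamics from fluctuating payoffs, Phys. Rev. Lett. \textbf{120}, 058101 (2018).
\bibitem{wang} G. Wang, Q. Su, L. Wang, and J. B. Plotkin, Noise-induced replicator dynamics in evolutionary games, Phys. Rev. Lett. \textbf{137}, 097401 (2026).
\bibitem{chen} Y.-D. Chen, J.-Y. Guan, \emph{et al.}, Fluctuating resource availability stabilizes coexistence beyond the oscillatory tragedy of the commons, arXiv:2611.06156.
\bibitem{hofbauerso} J. Hofbauer and J. W.-H. So, Multiple limit cycles for predator-prey models, Math. Biosci. \textbf{99}, 71 (1990).
\bibitem{filippov} A. F. Filippov, A sufficient condition for the existence of a stable limit cycle for an equation of the second order, Mat. Sb. \textbf{30}, 171 (1952).
\bibitem{zhang} Z. Zhang, T. Ding, W. Huang, and Z. Dong, \emph{Qualitative Theory of Differential Equations} (American Mathematical Society, Providence, 1992).
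\bibitem{sugie} J. Sugie, R. Kohno, and R. Miyazaki, On a predator-prey system of Holling type, Proc. Amer. Math. Soc. \textbf{125}, 2041 (1997).
\bibitem{hs} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, Cambridge, 1998).
\end{thebibliography}

\end{document}
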